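# Ranks and stability in generalized affine phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb C^n$ from the numbers $\|B_jx+b_j\|^2$, $1\le j\le m$, where $B_j\in\mathbb C^{r_j\times n}$. Under additive Gaussian noise, the measurements can be chosen with an everywhere invertible Fisher information matrix if and only if $\sum_j3^{-r_j}\le m-2n$. For such measurements, the largest Cramér–Rao bound on the ball of radius $R$ has order $R^{2\alpha}$ with $\alpha$ rational. When the matrices $B_j^*B_j$ commute, $\alpha$ is an integer, and we determine the exact trade-off between $\alpha$, $m$ and the ranks. Without commutativity, every nonnegative rational occurs in some dimension, and the largest exponent in dimension $n$ is $2^{\Theta(n)}$.

**MSC:** 42C15; 94A12

**Keywords:** Affine phase retrieval; Bi-Lipschitz; Cramér–Rao lower bound; Kraft inequality

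## 1 Introduction

Phase retrieval is the reconstruction of a signal from intensities alone. Its frame formulation is due to Balan, Casazza and Edidin [3], and Wang and Xu [12] extended it to arbitrary Hermitian forms. For these homogeneous problems in finite dimensions, injectivity implies global Lipschitz stability [2, 11, 13]. In affine phase retrieval, which is motivated by holography, a known reference is added before the intensity is taken. Gao, Sun, Wang and Xu [7] showed that the least number of scalar measurements is then $2n$ in $\mathbb R^n$ and $3n$ in $\mathbb C^n$, and that injective measurements are bi-Lipschitz on compact sets. Huang and Xu [8] treated norms of affine maps with a common number $r$ of rows. Zhuang [13] allowed each map its own number $r_j$ of rows, proved a global lower Lipschitz bound for $m\ge4n$ generic measurements, and derived a Cramér–Rao lower bound (CRLB). This suggests our question: which sequences $(r_j)$ allow the CRLB to be finite at every signal, and how fast does it then grow with the signal?

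Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=\dim_{\mathbb R}\mathbb F$. Let $n,r_1,\dots,r_m$ be positive integers. A *pair* $(B,b)$ consists of matrices $B_j\in\mathbb F^{r_j\times n}$ and vectors $b_j\in\mathbb F^{r_j}$. Its measurement map is
$$M(x)=\big(\|B_1x+b_1\|^2,\dots,\|B_mx+b_m\|^2\big).$$
The pair is *retrievable* if $M$ is injective, and *commuting* if the matrices $B_j^*B_j$ commute. For example, diagonal masks followed by a detector of total intensity give a commuting pair. The lower Lipschitz constant on a ball is
$$\omega(R)=\inf\left\{\frac{\|M(x)-M(y)\|}{\|x-y\|}:\ \|x\|,\|y\|\le R,\ x\ne y\right\}.$$
For a retrievable pair we will see that $\omega(R)\asymp R^{-\alpha}$ as $R\to\infty$, and that the largest CRLB on the ball has order $R^{2\alpha}$. We call $\alpha$ the *exponent* of the pair. Unless stated otherwise, constants may depend on the pair.

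Our results are the following.

- A retrievable pair with given $r_1,\dots,r_m$ exists if and only if
$$\sum_{j=1}^m(\beta+1)^{-r_j}\le m-\beta n\tag{1.1}$$
(Theorem 3.2). For $r_j=1$ this gives the numbers in [7]. It also corrects the lower bound $m\ge\beta n+\lfloor n/r\rfloor$ stated in [8] (Remark 3.1).

- For commuting pairs, we characterize the sequences $(r_j)$ compatible with each bound on the exponent (Theorem 2.2). In particular, with ranks at most $r$ and $\alpha\le h-1$, the least number of commuting measurements is
$$\beta n+\left\lceil\frac{\beta n}{\phi_h(r)-1}\right\rceil,\qquad \phi_h(r)=\max_{\substack{p_i\in\mathbb Z_{\ge0}\\p_1+\dots+p_h=r}}\ \prod_{i=1}^h(\beta p_i+1).\tag{1.2}$$

- For general complex pairs, the exponents that occur as $n$ varies are exactly the nonnegative rationals. The largest one in dimension $n$ is $2^{\Theta(n)}$, and exponential size already occurs with $O(n)$ measurements of rank one (Theorem 2.3).

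Inequality (1.1) has the form of Kraft's inequality for prefix codes, and its sufficiency uses the usual construction of such codes [5, Chap. 5]. The main point is its necessity for arbitrary matrices. Counting inequalities of a similar shape are known for unsatisfiable formulas [1] and for affine partitions of finite vector spaces [6].

Section 2 treats the exponent through Lipschitz bounds. Section 3 proves (1.1) by bounding the rank of the Fisher information matrix, and then gives the growth of the CRLB.

## 2 Bi-Lipschitz stability

Let $J(u):\mathbb F^n\to\mathbb R^m$ be the real derivative of $M$ at $u$, so that
$$(J(u)v)_j=2\Re\langle B_ju+b_j,B_jv\rangle .$$
Since $M$ is quadratic,
$$M(x)-M(y)=J\Big(\frac{x+y}2\Big)(x-y).$$
Hence the pair is retrievable if and only if every $J(u)$ is injective, as observed in [7, 8]. The upper Lipschitz constant on the ball of radius $R\ge1$ is $O(R)$, and the lower one is
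$$\omega(R)=\min\{\|J(u)v\|:\ \|u\|\le R,\ \|v\|=1\}.\tag{2.1}$$

**Lemma 2.1** *For every retrievable pair, $\omega(R)\asymp R^{-\alpha}$ for a rational number $\alpha$ with $0\le\alpha\le2^{Cn}$, where $C$ is an absolute constant.*

*Proof* Let $E$ be the set of $(R,t)\in\mathbb R^2$ for which there exist $u,v$ with
$$\|u\|^2\le R^2,\qquad\|v\|^2=1,\qquad\|J(u)v\|^2\le t^2.$$
Eliminating one block of $N$ quantified real variables from a formula of degree $d\ge2$ gives a quantifier-free formula of degree $d^{O(N)}$ [4, Chap. 14]. Thus $E$ is described by sign conditions on nonzero polynomials of degree at most $D=2^{O(n)}$.

The function $\omega$ is positive, nonincreasing and semialgebraic. Its Puiseux expansion gives $\omega(R)\sim cR^{-\alpha}$ with $\alpha\ge0$ rational. Its graph lies in the boundary of $E$, so one of these polynomials vanishes at $(R,\omega(R))$ for all large $R$. Two distinct monomials of that polynomial must have the same order of growth. Hence $\alpha$ is a quotient of integers of absolute value at most $D$. □

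### 2.1 Pairs defined by forests

By a *forest* we mean a finite family of rooted trees in which each nonleaf vertex $\nu$ has an integer weight $p_\nu\ge1$ and exactly $\beta p_\nu+1$ children. An isolated root counts as a leaf. The *depth* of a leaf is the sum of the weights of the vertices above it. The *height* of the forest is the largest number of edges between a root and a leaf, and its *size* is $\sum p_\nu$. A forest with $k$ roots and size $n$ has $k+\beta n$ leaves.

Given a forest of size $n$, write $\mathbb F^n=\bigoplus_\nu\mathbb F^{p_\nu}$. Label the children of $\nu$ by points of $\mathbb F^{p_\nu}$ that are affinely independent over $\mathbb R$. For a leaf $j$ below $\nu$, let $\xi_{\nu,j}$ be the label of the child of $\nu$ that leads to $j$. Define
$$M_j(x)=\sum_{\nu\text{ above }j}\|x_\nu-\xi_{\nu,j}\|^2.\tag{2.2}$$
This is a commuting pair in which $\operatorname{rank}B_j$ is the depth of $j$. Forests of height one give the construction of [8].

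**Lemma 2.2** *The pair (2.2) of a forest of height $h\ge1$ is retrievable and has $\alpha\le h-1$.*

*Proof* Let $R\ge1$, $\|u\|\le R$ and $\varepsilon=\|J(u)v\|$. Fix a nonleaf vertex $\nu$, and choose one leaf in the subtree of each of its children. For two such leaves $j,j'$, the terms belonging to vertices above $\nu$ cancel. Therefore
$$(J(u)v)_j-(J(u)v)_{j'}=-2\Re\langle\xi_{\nu,j}-\xi_{\nu,j'},v_\nu\rangle+O\Big(R\sum_{\mu}\|v_\mu\|\Big),$$
where $\mu$ runs over the nonleaf vertices below $\nu$. The differences of the labels span $\mathbb F^{p_\nu}$ over $\mathbb R$, so $\|v_\nu\|\le C(\varepsilon+R\sum_\mu\|v_\mu\|)$. Induction from the leaves upward gives $\|v\|\le CR^{h-1}\varepsilon$. □

A forest *accommodates* $(r_1,\dots,r_m)$ if it has $m$ distinct leaves whose depths are at most $r_1,\dots,r_m$, respectively. Equivalently, for every $s$ it has at least $\#\{j:r_j\le s\}$ leaves of depth at most $s$.

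**Lemma 2.3** *Suppose that a forest with $m-\beta n$ roots and height at most $h$ accommodates $(r_1,\dots,r_m)$. Then there is a commuting retrievable pair with $B_j\in\mathbb F^{r_j\times n}$ and $\alpha\le h-1$.*

*Proof* The forest has at least $m$ leaves, so its size is at least $n$. If the size exceeds $n$, take a leaf of maximal depth. Its siblings are leaves of the same depth. Delete $\beta$ of these children and lower the weight of their parent by one. If that weight becomes zero, delete the remaining child too, so that the parent becomes a leaf.

This operation removes $\beta$ maximal entries from the list of depths and increases none of the others. At least $m$ entries remain, so the new forest still accommodates $(r_j)$. Repeat until the size is $n$. Now apply Lemma 2.2, and pad the matrices with zero rows. □

### 2.2 Stability of commuting pairs

We show that no commuting pair improves on the forest pairs. Fix a commuting retrievable pair, and choose an orthonormal basis $(e_l)$ that diagonalizes every $B_j^*B_j$. With $G=J(0)$,
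$$J(u)v=Gv+\sum_{l=1}^n\Re(\bar u_lv_l)\,a_l,\qquad a_l=\big(2\|B_je_l\|^2\big)_{j=1}^m.\tag{2.3}$$
Note that
$$(a_l)_j=0\quad\Longrightarrow\quad (G(ze_l))_j=0\ \text{ for all }z\in\mathbb F.\tag{2.4}$$

Write $\mathbb F^S$ for the vectors supported in $S$. Starting from $S_0=\{1,\dots,n\}$ and $N_0=\mathbb F^n$, define
$$U_i=\operatorname{span}_{\mathbb R}\{a_l:l\in S_i\},\qquad N_{i+1}=\{v\in\mathbb F^{S_i}:Gv\in U_i\},$$
and let $S_{i+1}$ be the union of the supports of the vectors in $N_{i+1}$. Since $N_i$ is a real vector space, it contains a vector $v^{(i)}$ with support exactly $S_i$. For $i\ge1$, write
$$Gv^{(i)}=\sum_l s_l^{(i)}a_l,$$
where $s^{(i)}$ is real and supported in $S_{i-1}$.

Suppose that $S_i=S_{i-1}\ne\emptyset$. The choice $u_l=-s_l^{(i)}v_l^{(i)}/|v_l^{(i)}|^2$ for $l\in S_i$ then gives $J(u)v^{(i)}=0$, which is impossible. So the sets $S_i$ decrease strictly until they are empty. Let $\ell\in\{1,\dots,n\}$ be the first index with $S_\ell=\emptyset$.

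**Theorem 2.1** *The exponent of a commuting retrievable pair is $\ell-1$. In particular, it is an integer between $0$ and $n-1$.*

*Proof* Let $R\ge1$, $\|u\|\le R$ and $\varepsilon=\|J(u)v\|$. Put $\delta_i=\operatorname{dist}(v,\mathbb F^{S_i})$. If $v'$ is the restriction of $v$ to $S_i$, then (2.3) gives
$$\operatorname{dist}(Gv',U_i)\le\|J(u)v'\|\le\varepsilon+CR\delta_i.$$
The real linear map $\mathbb F^{S_i}\to\mathbb R^m/U_i$ induced by $G$ has kernel $N_{i+1}\subset\mathbb F^{S_{i+1}}$. Hence $\delta_{i+1}\le C(\varepsilon+R\delta_i)$. As $\delta_0=0$, we obtain $\|v\|=\delta_\ell\le CR^{\ell-1}\varepsilon$. Thus $\alpha\le\ell-1$.

For the converse, let $t\to\infty$ and set
$$v(t)=\sum_{i=0}^{\ell-1}t^iv^{(i)},\qquad s(t)=\sum_{i=1}^{\ell-1}t^is^{(i)},\qquad u_l(t)=-\frac{s_l(t)v_l(t)}{|v_l(t)|^2}.$$
For $l\in S_i\setminus S_{i+1}$, the polynomial $v_l(t)$ has degree exactly $i$, and $s_l(t)$ has degree at most $i+1$. Therefore $\|u(t)\|=O(t)$, while $\|v(t)\|\asymp t^{\ell-1}$. By (2.3), $J(u(t))v(t)=Gv^{(0)}$ is constant. Thus $\alpha\ge\ell-1$. □

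**Theorem 2.2** *For every integer $h\ge1$, the following are equivalent:*

(1) *There is a commuting retrievable pair with $B_j\in\mathbb F^{r_j\times n}$, $1\le j\le m$, and $\alpha\le h-1$.*

(2) *Some forest with $m-\beta n$ roots and height at most $h$ accommodates $(r_1,\dots,r_m)$.*

*Proof* (2) ⇒ (1) is Lemma 2.3.

(1) ⇒ (2). We keep the notation above. By Theorem 2.1, $\ell\le h$. Put
$$V_i=U_i+G\mathbb F^{S_i}\quad(0\le i\le\ell),\qquad W_i=U_{i-1}+G\mathbb F^{S_i}\quad(1\le i\le\ell),$$
and $W_0=\mathbb R^m$. Then
$$0=V_\ell\subset W_\ell\subset V_{\ell-1}\subset\dots\subset W_1\subset V_0\subset W_0,$$
and
$$V_{i-1}=W_i+G\mathbb F^{S_{i-1}\setminus S_i}.\tag{2.5}$$
Suppose that $v\in\mathbb F^{S_{i-1}\setminus S_i}$ and $Gv\in W_i$. Then $v-v'\in N_i$ for some $v'\in\mathbb F^{S_i}$, which forces $v=0$. So $\dim V_{i-1}-\dim W_i=\beta|S_{i-1}\setminus S_i|$, and consequently
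$$\sum_{i=0}^\ell(\dim W_i-\dim V_i)=m-\beta n.\tag{2.6}$$

For a subspace $V\subset\mathbb R^m$ and a set $T$ of coordinates, let $\operatorname{rk}_V(T)$ be the dimension of the projection of $V$ to $\mathbb R^T$. Let
$$D_i(j)=\#\{l\in S_i:(a_l)_j\ne0\},$$
so that $D_0(j)=\operatorname{rank}B_j$. Say that a forest *covers* $(V,D_i)$ if, for every $s\ge0$, it has at least $\operatorname{rk}_V\{j:D_i(j)\le s\}$ leaves of depth at most $s$.

The empty forest covers $(V_\ell,D_\ell)$. We move up the chain by two operations.

*From $(V_i,D_i)$ to $(W_i,D_i)$.* Add $\dim W_i-\dim V_i$ isolated roots. These have depth zero, so the new forest covers $(W_i,D_i)$.

*From $(W_i,D_i)$ to $(V_{i-1},D_{i-1})$.* Put
$$p_j=D_{i-1}(j)-D_i(j),\qquad T_s=\{j:D_{i-1}(j)\le s\}.$$
Regard the coordinates as linear functionals on $W_i$. By extending bases successively, choose a set $I$ such that $I\cap T_s$ is a maximal independent subset of $T_s$ for every $s$.

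Since $I$ is independent, the covering property lets us assign to each $j\in I$ its own leaf of depth at most $D_i(j)$. If $p_j\ge1$, give that leaf weight $p_j$ and $\beta p_j+1$ children. The height grows by at most one. The number of leaves of depth at most $s$ is now at least
$$\sum_{j\in I\cap T_s}(1+\beta p_j).\tag{2.7}$$

Let $l\in S_{i-1}\setminus S_i$. Since $a_l\in W_i$, if $a_l$ vanishes on $I\cap T_s$ then it vanishes on $T_s$. In that case $G(\mathbb Fe_l)$ also vanishes on $T_s$, by (2.4). The number of remaining indices $l$ is at most $\sum_{j\in I\cap T_s}p_j$. Hence (2.5) gives
$$\operatorname{rk}_{V_{i-1}}(T_s)\le|I\cap T_s|+\beta\sum_{j\in I\cap T_s}p_j.$$
The right side is (2.7), so the new forest covers $(V_{i-1},D_{i-1})$.

The final forest has height at most $\ell$, and it has $m-\beta n$ roots by (2.6). It covers $(\mathbb R^m,D_0)$, so it accommodates $(r_j)$. □

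**Corollary 2.1** *For integers $r,h\ge1$, the least $m$ among commuting retrievable pairs on $\mathbb F^n$ with ranks at most $r$ and $\alpha\le h-1$ is given by (1.2).*

*Proof* Put $\phi_0=1$. Then $\phi_h(r)=\max_{0\le p\le r}(\beta p+1)\phi_{h-1}(r-p)$. By induction on the height, a tree of height at most $h$ has at most $\phi_h(r)$ leaves of depth at most $r$. The bound is attained by a tree whose successive levels have as weights the nonzero $p_i$ of a maximizer in (1.2). Thus condition (2) of Theorem 2.2 becomes $m\le(m-\beta n)\phi_h(r)$. □

### 2.3 Stability of general pairs

Both the integrality and the linear bound in Theorem 2.1 fail without commutativity. The second construction below adapts the repeated powers familiar from extremal examples for Łojasiewicz inequalities [10].

**Theorem 2.3** *Let $\mathbb F=\mathbb C$.*

(1) *Every rational $\alpha\ge0$ is the exponent of a retrievable pair in some dimension.*

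(2) *For every $s\ge1$, there is a retrievable pair on $\mathbb C^{2s+1}$ with $13s$ measurements of rank one and exponent at least $2^{s-1}$.*

*Consequently, the largest exponent on $\mathbb C^n$ is $2^{\Theta(n)}$ as $n\to\infty$.*

*Proof* (1) Lemma 2.2 gives $\alpha=0$. Let $\alpha=p/q$ with positive integers $p,q$. Write $x=(w,z)$, where $w=(w_0,\dots,w_q)$ and $z=(z_0,\dots,z_p)$. Let $L(w)z$ be the vector with entries
$$\bar w_0z_{l-1}-z_l\ \ (1\le l\le p),\qquad z_p,\qquad\bar w_1z_1-z_0,\qquad\bar w_lz_1-\bar w_{l-1}z_0\ \ (2\le l\le q).$$
We claim that, for all sufficiently small $\varepsilon>0$,
$$\|z\|=1,\quad\|L(w)z\|\le\varepsilon\quad\Longrightarrow\quad\|w\|\ge c\varepsilon^{-q/p}.\tag{2.8}$$
If $|w_0|\ge1$, the first $p+1$ entries give $z=O(\varepsilon)$, which is impossible. So $|w_0|<1$ and $z_l=\bar w_0^{\,l}z_0+O(\varepsilon)$. It follows in turn that $|z_0|\ge c$, that $|w_0|^p=O(\varepsilon)$, and that $|z_1|=O(\varepsilon^{1/p})$. The last $q$ entries now give $|w_l|\ge c\varepsilon^{-l/p}$ by induction on $l\ge1$. This proves (2.8).

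Consider the map
$$\Psi(w,z)=\big(w,\ zz^*,\ L(w)z,\ \|x\|^2\big).$$
Each real component is a Hermitian form plus a real linear form. Add a large multiple of the last component to the others, so that all the Hermitian forms are positive definite, and complete the squares. This invertible affine change of the output turns $\Psi$ into the measurement map of a pair. It therefore suffices to estimate (2.1) for $\Psi$.

For small $t>0$, take $w_0=t$, $w_l=t^{-l}$ for $l\ge1$, and $\zeta_l=t^l$. The derivative of $\Psi$ at $(w,0)$ in the direction $(0,\zeta)$ has norm $t^p$. As $\|w\|\asymp t^{-q}$, we get $\omega(R)=O(R^{-p/q})$.

Conversely, let $\|(w,z)\|\le R$. Suppose that the derivative at $(w,z)$ in a unit direction $(\eta,\zeta)$ has norm at most a small $\varepsilon>0$. Then
$$\|\eta\|\le\varepsilon,\qquad\|\zeta\|\ge\tfrac12,\qquad\|z\zeta^*+\zeta z^*\|\le\varepsilon.$$
Write $z=\gamma\zeta+z'$ with $z'\perp\zeta$. Since
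$$(z\zeta^*+\zeta z^*)\zeta=\|\zeta\|^2\big(2(\Re\gamma)\zeta+z'\big),$$
we have $z=\mathrm i\tau\zeta+O(\varepsilon)$ with $\tau$ real and $|\tau|\le2R$. The map $L(\eta)-L(0)$ is conjugate linear in $\eta$, so the derivative of $L(w)z$ equals
$$L(w)\zeta+(L(\eta)-L(0))z=L(w-\mathrm i\tau\eta)\zeta+O(\varepsilon^2).$$
Here $\|w-\mathrm i\tau\eta\|\le2R$, so (2.8) gives $\varepsilon\ge cR^{-p/q}$. Thus the pair is retrievable and has exponent $p/q$.

(2) Now write $x=(w_0,\dots,w_{s-1},z_0,\dots,z_s)$. Let $\mathcal T$ consist of the triple $(0,1,0)$ and the triples $(l,0,l)$ and $(l,l,l+1)$ for $1\le l\le s-1$. Consider the following $5s$ couples $(f,g)$ of affine functions:
$$(\mathrm i,z_l)\ \ (0\le l\le s),\qquad(1,z_s),\qquad(w_l\pm\mathrm i,\ z_\mu\mp\mathrm iz_\nu)\ \ \big((l,\mu,\nu)\in\mathcal T\big).$$
Measure $|f+g|^2$ and $|f-g|^2$ for each couple. Measure also $|w_l|^2$, $|w_l+1|^2$ and $|w_l+\mathrm i|^2$ for each $l$. These $13s$ numbers determine $w$ and every $\Re(f\bar g)$.

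If two signals have the same measurements, their difference is therefore $(0,\zeta)$, with $\Re(f(w)\overline{g(\zeta)})=0$ for all couples. The first $s+2$ couples show that $\zeta$ is real and $\zeta_s=0$. Adding the two equations of a triple gives
$$(\Re w_l)\zeta_\mu=\zeta_\nu,\qquad(l,\mu,\nu)\in\mathcal T.$$
If $\zeta_0=0$, these equations give $\zeta=0$. Otherwise, scale so that $\zeta_0=1$. Then $\zeta_1\ne0$ and $\zeta_{l+1}=\zeta_l^2$ for $1\le l<s$, which contradicts $\zeta_s=0$. So the pair is retrievable.

For large $t$, take $\zeta_0=1$, $\zeta_l=t^{-2^{l-1}}$ for $1\le l\le s$, $w_0=t$, and $w_l=\zeta_l$ for $1\le l<s$. In $J(w,0)(0,\zeta)$, only the couple $(1,z_s)$ contributes nonzero entries, and these are $\pm2t^{-2^{s-1}}$. Hence $\alpha\ge2^{s-1}$.

For even $n$, append one coordinate with three measurements of its own. The last assertion then follows from Lemma 2.1. □

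## 3 Cramér–Rao stability

Suppose that we observe $M(x)+Z$, where $Z$ has independent $N(0,\sigma^2)$ entries. Identify $\mathbb F^n$ with $\mathbb R^{\beta n}$. The Fisher information matrix is
$$\mathbb I(x)=\sigma^{-2}J(x)^TJ(x).$$
When it is invertible, every regular unbiased estimator has mean square error at least $\operatorname{Tr}\mathbb I(x)^{-1}$ [9, 13].

### 3.1 Rank of the Fisher information matrix

In this subsection the pair is arbitrary. For $T\subset\{1,\dots,m\}$, let $K_T=\bigcap_{j\in T}\ker B_j$, with $K_\emptyset=\mathbb F^n$. Let $\rho(T)$ be the codimension of $K_T$ over $\mathbb F$. Define
$$\pi_j(T)=\rho(T)-\rho(T\setminus\{j\})\quad(j\in T),\qquad g(T)=\rho(T)-\sum_{j\in T}\pi_j(T).$$
The number $\pi_j(T)$ is the rank of $B_j$ on $K_{T\setminus\{j\}}$. It counts the directions seen by measurement $j$ and by no other measurement in $T$.

**Lemma 3.1** *For every $T$, there is a signal $x$ with $\operatorname{rank}J(x)\le m-|T|+\beta g(T)$.*

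*Proof* Let $P=K_T+\sum_{j\in T}K_{T\setminus\{j\}}$. Suppose that $v_j\in K_{T\setminus\{j\}}$ and $\sum v_j\in K_T$. Applying $B_j$ shows that $v_j\in K_T$ for each $j$. So the spaces $K_{T\setminus\{j\}}/K_T$ are independent, and $P$ has codimension $g(T)$ over $\mathbb F$.

For $j\in T$, choose $x_j$ minimizing $M_j$ on $K_{T\setminus\{j\}}$, and put $x=\sum_{j\in T}x_j$. Then $B_jx=B_jx_j$. By minimality, the derivative of $M_j$ at $x$ vanishes on $K_{T\setminus\{j\}}$. It vanishes on the other summands of $P$ because they lie in $\ker B_j$. Hence the rows of $J(x)$ indexed by $T$ have real rank at most $\beta g(T)$. The other rows add at most $m-|T|$. □

**Lemma 3.2** *There is a set $T$ with $|T|-\beta g(T)\ge\sum_{j=1}^m(\beta+1)^{-r_j}$.*

*Proof* Put $\kappa=\beta+1$ and
$$d_j(T)=\operatorname{rank}B_j-\pi_j(T),\qquad\Phi(T)=\sum_{j\in T}\kappa^{-d_j(T)}.$$
The integers $d_j(T)$ lie between $0$ and $r_j$, and they do not increase when $T$ shrinks. If $T'$ is obtained from $T$ by deleting one element, the definitions give
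$$g(T)-g(T')=\sum_{i\in T'}\big(d_i(T)-d_i(T')\big).\tag{3.1}$$

Start with $T_m=\{1,\dots,m\}$. Obtain $T_{t-1}$ from $T_t$ by deleting an index $j$ for which $d_j(T_t)$ is largest. For this index put $\lambda_t=\kappa^{-d_j(T_t)}$. Since $d_j(\{j\})=0$,
$$1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_m>0.$$
Suppose that the deletion lowers $d_i$ by the integer $\delta\ge0$. Then the term $\kappa^{-d_i}$ increases by
$$\kappa^{-d_i(T_t)}(\kappa^\delta-1)\ge\lambda_t\beta\delta.$$
Write $E_t=t-\beta g(T_t)$. Summing over $i$ and using (3.1), we find
$$\Phi(T_t)-\Phi(T_{t-1})\le\lambda_t(E_t-E_{t-1}).$$
We have $E_0=0$. With $\lambda_{m+1}=0$, summation by parts yields
$$\sum_{j=1}^m\kappa^{-r_j}\le\Phi(T_m)\le\sum_{t=1}^m(\lambda_t-\lambda_{t+1})E_t\le\max_{1\le t\le m}E_t.\qquad\square$$

Since $\mathbb I(x)$ and $J(x)$ have the same rank, the two lemmas prove the following bound.

**Theorem 3.1** *For every pair, there is a signal $x$ such that*
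$$\operatorname{rank}\mathbb I(x)\le\sum_{j=1}^m\big(1-(\beta+1)^{-r_j}\big).$$

This bound is the only obstruction to the existence of a retrievable pair.

**Theorem 3.2** *For positive integers $n,r_1,\dots,r_m$, the following are equivalent:*

(1) *There is a retrievable pair with $B_j\in\mathbb F^{r_j\times n}$.*

(2) *There is a pair with $B_j\in\mathbb F^{r_j\times n}$ for which $\mathbb I(x)$ is invertible at every $x$.*

(3) $\sum_{j=1}^m(\beta+1)^{-r_j}\le m-\beta n$.

*In particular, the least $m$ for retrievable pairs with ranks at most $r$ is*
$$\beta n+\left\lceil\frac{\beta n}{(\beta+1)^r-1}\right\rceil.\tag{3.2}$$

*Proof* (1) ⇔ (2) was noted at the start of Sect. 2, and (2) ⇒ (3) follows from Theorem 3.1.

(3) ⇒ (1). Put $\kappa=\beta+1$ and $k=m-\beta n\ge1$, and assume $r_1\le\dots\le r_m$. Take $k$ complete $\kappa$-ary trees of height $r_m$, with all weights equal to one. For $j=1,\dots,m$, choose a vertex at level $r_j$ that is neither an earlier choice nor below one. This is possible because the earlier choices exclude only
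$$\sum_{i<j}\kappa^{r_j-r_i}<k\kappa^{r_j}$$
vertices at that level. Deleting the descendants of the chosen vertices gives a forest that accommodates $(r_j)$. Lemma 2.3 supplies the pair. □

**Remark 3.1** The bound $m\ge\beta n+\lfloor n/r\rfloor$ stated in [8] would require ten measurements of rank two in $\mathbb C^4$. However, with $\theta=e^{2\pi\mathrm i/3}$, the nine measurements
$$|x_0-\theta^\mu|^2+|x_\mu-\theta^\nu|^2,\qquad\mu,\nu\in\{1,2,3\},$$
determine first $x_1,x_2,x_3$ and then $x_0$. The proof of the real case [8, Corollary 3.2] assumes that $\lfloor n/r\rfloor$ of the equations $B_jx+b_j=0$ have a common solution. For the pair (2.2) of a single tree, no two of them do.

### 3.2 Growth of the Cramér–Rao lower bound

**Theorem 3.3** *For a retrievable pair with exponent $\alpha$,*
$$\max_{\|x\|\le R}\operatorname{Tr}\mathbb I(x)^{-1}\asymp\sigma^2R^{2\alpha}\qquad(R\to\infty).$$
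*For integers $r,h\ge1$, the number (1.2) is the least $m$ for which a commuting pair with ranks at most $r$ can satisfy*
$$\operatorname{Tr}\mathbb I(x)^{-1}\le C\sigma^2(1+\|x\|)^{2h-2}\quad\text{for all }x.$$
*In particular, a bounded CRLB is possible for such a commuting pair exactly when $m\ge\beta n+\lceil n/r\rceil$.*

*Proof* By (2.1), the least eigenvalue of $\mathbb I(x)$ over the ball is $\sigma^{-2}\omega(R)^2$. Hence
$$\frac{\sigma^2}{\omega(R)^2}\le\max_{\|x\|\le R}\operatorname{Tr}\mathbb I(x)^{-1}\le\frac{\beta n\sigma^2}{\omega(R)^2}.$$
The assertions follow from Lemma 2.1, Corollary 2.1 and $\phi_1(r)=\beta r+1$. □

For example, take commuting measurements of rank at most four on $\mathbb C^{40}$. A CRLB that is $O(1)$, $O(R^2)$, $O(R^4)$ or $O(R^6)$ requires exactly $90$, $84$, $82$ or $81$ measurements, respectively. With $80$ measurements, every pair has a singular Fisher information matrix somewhere.

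For $h\ge r$ we have $\phi_h(r)=(\beta+1)^r$, so (1.2) equals (3.2) and is optimal among all pairs. For $h<r$, we do not know whether a noncommuting pair can improve on (1.2).
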